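# Stochastic Model Predictive Control Conditioned on the Last Reset: Asymptotically Sharp Tubes for Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much constraint tightening stochastic MPC with initial state optimization needs if its chance constraints are to hold conditioned on the last reset to the measured state. We consider linear systems with standard Gaussian disturbances, the LQR cost without a penalty on the interpolation variable, and ties broken towards the measurement. Fix the probability level and the dimension $n\ge2$. For closed-loop matrices of norm at most $a$, the smallest ball that works as a tube for all problem data has radius $\exp(-1/2)\sqrt{n-1}/(1-a)+O((1-a)^{-1/2})$ as $a\to1$. The usual tubes have radius $O((1-a)^{-1/2})$, and with them the conditional probability of satisfaction can be $O(1-a)$. A larger bounded tube gives the guarantee for every stabilizable system, even conditioned on all nominal plans. For the fallback initialization, no radius suffices.

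## 1. INTRODUCTION

Under unbounded disturbances, stochastic model predictive control (MPC) cannot always start its prediction at the measured state. Farina et al. (2013) and Hewing and Zeilinger (2018) therefore keep the previous prediction as a fallback. Schlüter and Allgöwer (2022) and, independently, Köhler and Zeilinger (2022) optimize over the segment between prediction and measurement. We speak of a *reset* when the measurement itself is selected.

The meaning of the resulting chance constraints depends on their conditioning. Schlüter and Allgöwer (2022, Cor. 5) prove that they hold conditioned on the state at any given time at which a reset occurs. They then describe this as conditioning on the last reset. Taken literally, that is a stronger property, since the last reset also reveals that none has occurred since. It is the property needed by an operator who sees that the controller has not reset for a while and asks whether the constraints can still be trusted.

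The closest earlier work is by Köhler and Zeilinger (2022, Sec. IV-4). For fallback schemes, they point out that the two conditionings differ and that arguments identifying them are incomplete. They do not quantify the difference. Other approaches recondition periodically under bounded disturbances (Köhler et al., 2023), or condition on the measurement and relax the constraints (Fiacchini et al., 2025). Schlüter and Allgöwer (2023) leave conditioning at nonzero error as future work. To our knowledge, it was not known whether any bounded tube gives the stronger property.

We show that one does for Gaussian disturbances and the unpenalized scheme of Sec. 3, and we find its worst-case radius to leading order. For $n\ge2$ states and a closed-loop matrix of norm at most $a$, this radius is asymptotic to

$$\exp(-1/2)\,\frac{\sqrt{n-1}}{1-a}\qquad(a\to1),$$

at every fixed probability level. This is the order of a robust tube for bounded disturbances. Hence the corollary of Schlüter and Allgöwer, which remains valid as stated, cannot be extended to the last reset by any constant enlargement of their tube. The lower bound is realized by their optimization problem itself, with LQR feedback, separate convex state and input constraints, and horizon two.

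Sections 2 and 3 describe the setting and the controller. The guarantee is proven in Sec. 4 and the matching lower bound in Sec. 5. Section 6 treats scalar systems, the fallback initialization, and non-Gaussian disturbances.

*Notation:* The prediction made at time $k$ for time $k+i$ is $z_i(k)$, and $s_{1:m}=(s_1,\dots,s_m)$. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbb B$ for the closed unit ball, and $\|x\|_W^2=x^\top Wx$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference.

## 2. PROBLEM SETUP

Consider the stabilizable system

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\mathbb R^n,\tag{1}$$

with deterministic $x(0)$ and independent $w(k)\sim\mathcal N(0,I)$. Any positive definite covariance reduces to this case by a change of coordinates, and all norms refer to those coordinates. The constraint sets $\mathcal X,\mathcal U$ are closed, convex, and contain the origin. The probability level is $p\in(0,1)$.

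For weights $Q,R\succ0$, let $K$ be the LQR gain and $P$ the Riccati solution. Put $A_K=A+BK$ and $S=R+B^\top PB$.

### 2.1 Tubes

A *tube* is a compact convex set $\mathcal R\ni0$. Let $\Sigma_\infty=A_K\Sigma_\infty A_K^\top+I$ and $\mathcal E=\{e\mid e^\top\Sigma_\infty^{-1}e\le1\}$. The usual probabilistic reachable sets are

$$\mathcal R=\sqrt{\tilde p}\,\mathcal E,\qquad \tilde p=\chi_n^2(p)\ \text{ or }\ \tilde p=\frac n{1-p},\tag{2}$$

where $\chi^2_n$ is the chi-squared quantile function. For $a\in(0,1)$, we abbreviate

$$\nu=n-1,\quad \kappa=\exp(-\tfrac12),\quad c_p=\sqrt{2\ln\tfrac1{1-p}},\quad \sigma=\frac1{\sqrt{1-a^2}},\quad r_0=\frac{\kappa\sqrt\nu}{1-a}.$$

If $\|A_K\|\le a$, then $\mathcal E\subseteq\sigma\mathbb B$.

## 3. STOCHASTIC MPC

### 3.1 Formulation

The tightened sets are $\mathcal Z=\mathcal X\ominus\mathcal R$ and $\mathcal V=\mathcal U\ominus K\mathcal R$. The closed convex terminal set satisfies $A_K\mathcal Z_F\subseteq\mathcal Z_F\subseteq\mathcal Z$ and $K\mathcal Z_F\subseteq\mathcal V$. At time $k$, the controller solves

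$$\begin{aligned}\min_{z,v,\xi}\ &\sum_{i=0}^{N-1}\|v_i-Kz_i\|_S^2\\ \text{s.t. }&z_{i+1}=Az_i+Bv_i,\quad z_i\in\mathcal Z,\quad v_i\in\mathcal V\quad(0\le i<N),\\ &z_N\in\mathcal Z_F,\quad z_0=(1-\xi)x(k)+\xi z_1(k-1),\quad \xi\in[0,1].\end{aligned}\tag{3}$$

It applies $u(k)=v_0(k)+Ke(k)$, where $e(k)=x(k)-z_0(k)$. Up to constant cost terms, this is problem (12) of Schlüter and Allgöwer (2022) without their optional penalty on $\xi$. We select the smallest optimal $\xi$. The rest of the plan is then unique by strict convexity.

An *instance* is a choice of all these data for which (3) is feasible at $k=0$ with $z_1(-1)=x(0)$. It remains feasible, because the shifted plan with $\xi=1$ is admissible.

### 3.2 Conditioning

The last reset is $\tau(k)=\max\{j\le k\mid\xi(j)=0\}$, which exists because $\xi(0)=0$. We study the requirement

$$\mathbb P\big(x(k)\in\mathcal X,\ u(k)\in\mathcal U\ \big|\ \tau(k),\,x(\tau(k))\big)\ge p\quad\text{a.s., for all }k.\tag{4}$$

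All our counterexamples violate the state constraint alone.

**Definition 1.** (Critical radius). The number $r^*(n,a,p)$ is the infimum of all $r\ge0$ such that every instance with $n$ states, $\|A_K\|\le a$, and $\mathcal R=r\mathbb B$ satisfies (4).

Our guarantee allows finer conditioning. Let $\mathcal G_k$ be generated by the plans $z_{0:N}(j),v_{0:N-1}(j)$ and the events $\{\xi(j)=0\}$ for $j\le k$. It determines $\tau(k)$ and $x(\tau(k))=z_0(\tau(k))$.

### 3.3 Initialization

For $k\ge1$, the error before initialization is

$$\hat e(k)=x(k)-z_1(k-1)=A_Ke(k-1)+w(k-1),$$

and $e(k)=\xi(k)\hat e(k)$. Let $\theta(k)=\hat e(k)/\|\hat e(k)\|$.

Between resets, the optimizer turns out to react only to these directions. Conditioning on them leaves a tractable law for the lengths. Conditioning on extra variables to simplify a selection event is a device from post-selection inference (Lee et al., 2016).

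**Lemma 2.** Let $j<k$, $m=k-j$, $\theta_i=\theta(j+i)$, and $s_i=\|e(j+i)\|$. On $\{\tau(k)=j\}$, all plans up to time $k$ are functions of $w(0),\dots,w(j-1)$ and $\theta_{1:m}$. Given these variables and this event, $s_{1:m}$ has a density on $(0,\infty)^m$ proportional to

$$\prod_{i=1}^m(\rho_i+s_i)^\nu\exp\Big(-\tfrac12\big\|(\rho_i+s_i)\theta_i-s_{i-1}A_K\theta_{i-1}\big\|^2\Big).\tag{5}$$

Here $s_0=0$, and the numbers $\rho_i\ge0$ are determined by the conditioning.

*Proof.* Let $V(z_0)$ be the optimal value of (3) for fixed $z_0$, with value $+\infty$ if infeasible. This function is closed and convex.

Along the ray $z_1(k-1)+t\theta(k)$, it is finite at $t=0$ and non-increasing up to some $\rho\in[0,\infty]$. Beyond $\rho$, it is strictly increasing or infinite. The number $\rho$ depends only on $z_1(k-1)$ and $\theta(k)$. By our selection rule,

$$z_0(k)=z_1(k-1)+\min\{\rho,\|\hat e(k)\|\}\,\theta(k).$$

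Consequently, as long as no reset follows time $j$, the plan and the threshold $\rho_i$ at time $j+i$ depend only on the history up to $j$ and on $\theta_{1:i}$. The absence of resets means $\|\hat e(j+i)\|=\rho_i+s_i$ with $s_i>0$.

Given the past, $\hat e(j+i)$ has law $\mathcal N(A_Ke(j+i-1),I)$. Writing the product of these densities in polar coordinates gives (5). □

## 4. THEORETICAL GUARANTEES

We first show that $s_m$ exceeds a deterministic offset by at most a Rayleigh variable, and then bound the offset.

### 4.1 Tail of the error

Fix the data in (5). For $2\le i\le m$, put

$$\alpha_i=\theta_i^\top A_K\theta_{i-1},\qquad a_i=|\alpha_i|,\qquad b_i=\|A_K\theta_{i-1}\|,$$

so that $a_i\le b_i$. Set these numbers to zero for $i=1$ and $i=m+1$. Choose signs $\tilde\theta_i=\pm\theta_i$ successively so that $\tilde\theta_i^\top A_K\tilde\theta_{i-1}=a_i$. With $y_0=0$, define the positive definite forms

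$$J_i(y)=\sum_{l=1}^i\|y_l\tilde\theta_l-y_{l-1}A_K\tilde\theta_{l-1}\|^2=\sum_{l=1}^i\big(y_l^2-2a_ly_ly_{l-1}+b_l^2y_{l-1}^2\big).$$

Let $\sigma_i^{-2}=\min\{J_i(y)\mid y\in\mathbb R^i,\ y_i=1\}$. Minimizing successively gives

$$\sigma_1=1,\qquad\sigma_i^{-2}=1-\frac{a_i^2}{b_i^2+\sigma_{i-1}^{-2}}.\tag{6}$$

Finally, let $y\in(0,\infty)^m$ maximize $\sum_i\ln y_i-\frac12J_m(y)$. It satisfies

$$(1+b_{i+1}^2)y_i-a_iy_{i-1}-a_{i+1}y_{i+1}=1/y_i.\tag{7}$$

**Lemma 3.** Under (5), for all $t\ge0$,

$$\mathbb P\big(s_m>\sqrt\nu\,y_m+\sigma_mt\big)\le\exp(-t^2/2).$$

*Proof.* We use the following comparison. Suppose two positive densities on $(0,\infty)$ satisfy $(\ln f)'(c+t)\le(\ln g)'(t)$ for all $t>0$ and some $c\ge0$. Then $f(c+t)/g(t)$ is non-increasing. Hence a variable with density $f$, minus $c$, is stochastically dominated by one with density $g$.

Up to normalization, $s_m$ has density $\pi_m$, where $\pi_i(s)=\hat\pi_i(\rho_i+s)$, $\hat\pi_1(s)=s^\nu\exp(-s^2/2)$, and

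$$\hat\pi_i(s)=s^\nu\int_0^\infty\exp\big(-\tfrac12s^2+\alpha_iss'-\tfrac12b_i^2s'^2\big)\pi_{i-1}(s')\,ds'.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). By induction, each $\hat\pi_i$ is log-concave, so $(\ln\pi_i)'\le(\ln\hat\pi_i)'$.

Put $\bar s=\sqrt\nu\,y$. By (7),

$$\beta_i:=a_{i+1}\bar s_{i+1}-b_{i+1}^2\bar s_i=\bar s_i-a_i\bar s_{i-1}-\sqrt\nu/y_i.$$

We claim that

$$(\ln\pi_i)'(\bar s_i+t)\le-\beta_i+\frac1t-\frac t{\sigma_i^2}\qquad(t>0).\tag{8}$$

Differentiating $\hat\pi_i$ gives

$$(\ln\pi_i)'(\bar s_i+t)\le\sqrt\nu/y_i-\bar s_i-t+a_i\mu,\tag{9}$$

where, for $i\ge2$, $\mu$ is the mean of the density

$$f(s')\propto\exp\big(\alpha_i(\bar s_i+t)s'-\tfrac12b_i^2s'^2\big)\pi_{i-1}(s').$$

If $a_i=0$, which includes $i=1$, then (9) implies (8).

Otherwise, put $c=a_it$ and $\lambda=b_i^2+\sigma_{i-1}^{-2}$. The induction hypothesis yields

$$(\ln f)'(\bar s_{i-1}+t')\le c+1/t'-\lambda t'\qquad(t'>0).$$

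The comparison therefore gives $\mu\le\bar s_{i-1}+I_2/I_1$, where $I_l=\int_0^\infty s^l\exp(cs-\lambda s^2/2)\,ds$. Integration by parts shows $\lambda I_1=cI_0+1$ and $\lambda I_2=cI_1+I_0$. Thus $I_2/I_1\le c/\lambda+1/c$, and

$$a_i\mu\le a_i\bar s_{i-1}+a_i^2t/\lambda+1/t.$$

Substituting into (9) and using (6) proves (8).

Since $\beta_m=0$, the lemma follows from (8) by comparison with the Rayleigh density proportional to $t\exp(-t^2/(2\sigma_m^2))$. □

### 4.2 Size of the offset

Fix $a\in(0,1)$. For a positive sequence $y_{1:m}$ and coefficients $a_i\in[0,a]$, put $d_i=y_i-a_iy_{i-1}$, with $y_0=d_{m+1}=0$. Call $y$ a *subsolution* if

$$d_i\le1/y_i+a_{i+1}d_{i+1}\qquad(1\le i\le m).$$

Call it a *supersolution* if all coefficients equal $a$ and the reverse inequalities hold. The next lemma is the source of the constant $\kappa$ in both of our bounds.

**Lemma 4.** There are numbers $\gamma_1\le\gamma_2\le\cdots$ with

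$$\frac\kappa{1-a}\le\lim_{m\to\infty}\gamma_m\le\frac\kappa{a(1-a)}\tag{10}$$

such that $y_m\le\gamma_m$ for every subsolution of length $m$, and $y_m\ge\gamma_m$ for every supersolution of length $m$.

*Proof.* Take a subsolution $y$ and a supersolution $\bar y$ that is at least as long. Index both so that they end at $m$. Then $\bar y_0\ge0$, and the increments $\bar d_i$ are nonnegative.

Suppose $y_m>\bar y_m$. Whenever $y_i>\bar y_i$ and $d_{i+1}\le\bar d_{i+1}$, we have

$$d_i\le1/\bar y_i+a\bar d_{i+1}\le\bar d_i,\qquad ay_{i-1}\ge y_i-d_i>\bar y_i-\bar d_i=a\bar y_{i-1}.$$

Backward induction gives $0=y_0>\bar y_0$, a contradiction. Hence $y_m\le\bar y_m$.

Now let

$$\Psi_m=\max_{y_{1:m}>0}\ \sum_{i=1}^m\Big(\ln y_i-\tfrac12(y_i-ay_{i-1})^2\Big),$$

and let $\gamma_m$ be the last entry of the maximizer. The maximizer is both a subsolution and a supersolution. This proves everything except (10).

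Appending the entry $a\gamma_m$ to one maximizer, and deleting the last entry of the next, shows

$$\ln(a\gamma_m)\le\Psi_{m+1}-\Psi_m\le\ln\gamma_{m+1}.\tag{11}$$

The triangle inequality gives $\sum(y_i-ay_{i-1})^2\ge(1-a)^2\sum y_i^2$. Maximizing termwise then yields $\Psi_m\le m\ln(\kappa/(1-a))$. The constant sequence $y_i=1/(1-a)$ attains this bound up to a term independent of $m$. Hence $\Psi_m/m\to\ln(\kappa/(1-a))$, and averaging (11) gives (10). □

### 4.3 Conditional constraint satisfaction

To cover systems with $\|A_K\|\ge1$, choose $W\succ0$ and $q\in(0,1)$ such that

$$\|A_K\eta+\delta\|_W^2-q\|\eta\|_W^2\le\|\delta\|^2+(1-q)\delta^\top A_K\eta\quad\text{for all }\eta,\delta.\tag{12}$$

For fixed $q$, this is a linear matrix inequality. A solution always exists. Indeed, let $W_0-A_K^\top W_0A_K=I$ and take $W$ to be a small multiple of $W_0$. At $q=1$, the right side minus the left side is positive definite, and this persists for $q$ close to one.

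**Theorem 5.** Consider any instance. Let $\mathcal Y$ be either of the following sets:

1. the ellipsoid $\{\eta\mid\|\eta\|_W^2\le1/(1-q)\}$, with $W,q$ satisfying (12);
2. the ball $\frac\kappa{a(1-a)}\mathbb B$, provided $\|A_K\|\le a<1$.

Then, for all $k$, almost surely

$$\mathbb P\big(e(k)\in\sqrt\nu\,\mathcal Y\oplus c_p\mathcal E\ \big|\ \mathcal G_k\big)\ge p.\tag{13}$$

*Proof.* On $\{\tau(k)=k\}$, we have $e(k)=0$. On $\{\tau(k)=j\}$ with $j<k$, the conditioning in Lemma 2 is finer than $\mathcal G_k$, and $e(k)=s_m\theta_m$. Both $\mathcal E$ and $\mathcal Y$ are symmetric and convex. By Lemma 3, it therefore suffices to show $\sigma_m\tilde\theta_m\in\mathcal E$ and $y_m\tilde\theta_m\in\mathcal Y$.

By the definition of $\sigma_m$, the system $\eta_i=A_K\eta_{i-1}+\delta_i$ reaches $\sigma_m\tilde\theta_m$ from zero with $\sum\|\delta_i\|^2=1$. Its Gramian is bounded by $\Sigma_\infty$, so this point lies in $\mathcal E$.

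For the first choice of $\mathcal Y$, put $\eta_i=y_i\tilde\theta_i$ and $\delta_i=\eta_i-A_K\eta_{i-1}$, with $\eta_0=\delta_{m+1}=0$. Multiplying (7) by $y_i$ gives $\delta_i^\top\eta_i-\delta_{i+1}^\top A_K\eta_i=1$. Summing with weights $q^{m-i}$ and using (12), we obtain

$$\begin{aligned}\frac1{1-q}&\ge\sum_{i=1}^mq^{m-i}\big(\|\delta_i\|^2+(1-q)\delta_i^\top A_K\eta_{i-1}\big)\\&\ge\sum_{i=1}^mq^{m-i}\big(\|\eta_i\|_W^2-q\|\eta_{i-1}\|_W^2\big)=\|\eta_m\|_W^2.\end{aligned}$$

For the second choice, rewrite (7) as

$$d_i-a_{i+1}d_{i+1}=1/y_i-(b_{i+1}^2-a_{i+1}^2)y_i.$$

Since $a_i\le b_i\le a$, the sequence $y$ is a subsolution, and Lemma 4 applies. □

**Corollary 6.** Every instance with $\mathcal R\supseteq\sqrt\nu\,\mathcal Y\oplus c_p\mathcal E$ satisfies (4), even conditioned on $\mathcal G_k$. In particular, $r^*(n,a,p)\le r_0/a+c_p\sigma$.

*Proof.* We have $z_0(k)\in\mathcal Z$ and $v_0(k)\in\mathcal V$. Hence $e(k)\in\mathcal R$ implies both constraints. □

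## 5. LOWER BOUND

The offset in Lemma 3 comes from the polar Jacobian in (5). A long error vector changes direction less easily than a short one, so a persistent direction is evidence of a long error. We construct instances in which the absence of resets reveals such persistence.

Throughout, let $n\ge2$ and $a\in(0,1)$, and fix $r$ and $p'<1$ with

$$0\le r<ar_0,\qquad p'>\frac{\sigma^2}{\sigma^2+(ar_0-r)^2}.\tag{14}$$

Write states as $(\zeta,h)\in\mathbb R^{n-1}\times\mathbb R$. Let $\iota$ be the first unit vector of $\mathbb R^{n-1}$, and put $\zeta^1=\iota^\top\zeta$.

### 5.1 A reference experiment

Take $m\ge1$, $G>0$, and $\rho\in(0,\frac12)$. Define

$$\bar A=\operatorname{diag}(aI_{n-1},0),\qquad F'=aI_{n-1}-\tfrac{a^3}{1+a^2}\iota\iota^\top,\qquad\mathcal T=\{(\omega,G\omega^1)\mid\|\omega\|\le\rho^2\}.$$

Thus $\mathcal T$ is a small patch of the hyperplane $h=G\zeta^1$.

Start with $l_1=(\rho\iota,0)$ and $\bar e_0=0$. At step $i$, put $\hat e_i=\bar A\bar e_{i-1}+w(i-1)$. The step *succeeds* if the segment from $l_i$ to $l_i+\hat e_i$ meets $\mathcal T$. In that case, denote the meeting point by $c_i=(\omega_i,G\omega_i^1)$ and continue with

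$$\bar e_i=l_i+\hat e_i-c_i,\qquad l_{i+1}=(\rho\iota+F'\omega_i,\,0).$$

The first coordinate of $l_i$ is at least $\rho-\rho^2>\rho^2$. Hence $l_i$ lies strictly below the hyperplane, $c_i$ is unique, and a successful $\hat e_i$ has negative first coordinate.

Let $\mathcal S$ be the event that steps $1,\dots,m$ succeed. It has positive probability. On $\mathcal S$, let $Y$ be the signed distance of $l_{m+1}+\hat e_{m+1}$ above the hyperplane.

**Lemma 7.** There are $m,G,\rho$ such that $\mathbb P(Y>r\mid\mathcal S)>1-p'$.

*Proof.* Condition on $\mathcal S$ and the directions $\theta_i$ of $\hat e_1,\dots,\hat e_m$. As in Lemma 2, the lengths $\|\bar e_i\|$ have density (5), with $\bar A$ in place of $A_K$ and $\rho_i=\|c_i-l_i\|$.

Fix $m,G$ and let $\rho\to0$. Then $\rho_i\to0$ and $\theta_i\to(-\iota,0)$, uniformly over the conditioning. The sum of squares in (5) is at least $((1-a)\|s_{1:m}\|-\|\rho_{1:m}\|)_+^2$. By dominated convergence, the normalized densities converge in $L^1$, uniformly over the conditioning, to the density proportional to

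$$\prod_{i=1}^ms_i^\nu\exp\big(-\tfrac12(s_i-as_{i-1})^2\big).\tag{15}$$

Given $\mathcal S$, the variable $Y$ thus converges in law to $aG(1+G^2)^{-1/2}s_m+\varpi$. Here $s$ has density (15), and $\varpi$ is an independent standard normal variable. Taking $G$ large and then $\rho$ small, it suffices to find $m$ with $\mathbb P(as_m+\varpi\le r)<p'$.

Since $\nu\ge1$, the density (15) vanishes at $s_i=0$. Integration by parts and Jensen's inequality give

$$\mathbb E\big[(s_i-as_{i-1})-a(s_{i+1}-as_i)\big]=\nu\,\mathbb E[1/s_i]\ge\nu/\mathbb E[s_i],$$

with the second bracket omitted for $i=m$. Hence $\mathbb E[s]/\sqrt\nu$ is a supersolution. By Lemma 4, $\liminf_m\mathbb E[s_m]\ge r_0$.

Multiplying a Gaussian density by a log-concave function and normalizing does not increase its covariance (Brascamp and Lieb, 1976, Thm. 5.1). Therefore $s_m$ has variance at most $\sigma^2$, and $as_m+\varpi$ has variance at most $a^2\sigma^2+1=\sigma^2$. Cantelli's inequality yields

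$$\limsup_m\mathbb P(as_m+\varpi\le r)\le\frac{\sigma^2}{\sigma^2+(ar_0-r)^2}<p'.\qquad\square$$

### 5.2 Realization by the controller

Fix $m,G,\rho$ from Lemma 7. We build instances indexed by a large parameter $L$. After a success, the nominal state moves close to the next patch on the boundary of $\mathcal Z$. After a failure, it drops deep into $\mathcal Z$, which forces a later reset.

This nonconvex behavior is embedded in a convex program by adding enough curvature. That idea is in the spirit of Baes et al. (2008).

*Dynamics and cost:* Put $\Lambda=L^8$, $b=1/(2\Lambda)$, and $\epsilon=L^{-22}$. Choose $N=2$, $B=I$, and

$$A=\operatorname{diag}(I_{n-1},\Lambda),\qquad A_K=\operatorname{diag}(aI_{n-1},b),\qquad S=\operatorname{diag}(I_{n-1},\epsilon).$$

These matrices arise from diagonal $Q,R\succ0$. Indeed, consider a scalar pole $\alpha>0$, a desired pole $0<\lambda<\min\{\alpha,1/\alpha\}$, and any $S>0$. The values

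$$R=S\lambda/\alpha,\qquad P=S-R,\qquad Q=P(1-\alpha\lambda)$$

are positive, solve the Riccati equation, and give $K=\lambda-\alpha$.

For large $L$, we have $\|A_K\|=a$. The cost in (3) is

$$\sum_{i=0}^1\Big(\|\zeta_{i+1}-a\zeta_i\|^2+\epsilon(h_{i+1}-bh_i)^2\Big).\tag{16}$$

*Waypoints:* Define the affine maps

$$F(\zeta)=a\zeta-\tfrac{a^3}{1+a^2}(\zeta^1-L)\iota,\qquad D(\zeta)=F(\zeta)-\zeta.$$

The linear part of $F$ is $F'$. That of $D$ is diagonal with negative entries.

Set $t_m=(2-a)L$, and determine $t_0,\dots,t_{m+1}$ by $F(t_i\iota)=(t_{i+1}+\rho)\iota$. Explicitly, $t_{i+1}=aL+\frac a{1+a^2}(t_i-L)-\rho$. The ratios $t_i/L$ therefore have limits satisfying

$$\bar t_0>\dots>\bar t_m>1>\bar t_{m+1}>0.$$

Let

$$g(\zeta)=L^2+G\zeta^1-L^{-3}\|\zeta\|^2,\qquad\bar z_i=(t_i\iota,\,g(t_i\iota)),\qquad x(0)=\bar z_0.$$

*Constraints:* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put

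$$\psi(\zeta)=\sum_{i=0}^mg(t_{i+1}\iota)\,\chi\big(L(\|\zeta-t_i\iota\|-\rho^2)\big).$$

For large $L$, the summands have disjoint supports, $0\le\psi=O(L^2)$, and the Hessian of $\psi$ is $O(L^4)$. The Hessian of $-\Lambda g$ is $2L^5I$, so $\psi-\Lambda g$ is convex. The following sets are thus closed and convex:

$$\begin{aligned}\mathcal Z&=\{(\zeta,h)\mid h\le g(\zeta)\},\\ \mathcal V&=\{(v^\zeta,v^h)\mid v^h\ge(\psi-\Lambda g)(D^{-1}(v^\zeta))\},\\ \mathcal Z_F&=\{(\zeta,h)\mid\|\zeta\|\le L,\ \zeta^1\le a^2L,\ |h|\le1\}.\end{aligned}$$

For any tube $\mathcal R\subseteq r\mathbb B$, take $\mathcal X=\mathcal Z\oplus\mathcal R$ and $\mathcal U=\mathcal V\oplus K\mathcal R$. Comparing support functions shows that tightening returns $\mathcal Z$ and $\mathcal V$. In particular, the closed loop does not depend on $\mathcal R$.

In terms of nominal states, the input constraint reads

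$$h_{i+1}\ge\psi(\tilde\zeta_i)-\Lambda\big(g(\tilde\zeta_i)-h_i\big),\qquad\tilde\zeta_i=D^{-1}(\zeta_{i+1}-\zeta_i).\tag{17}$$

All arguments of $g$ below are $O(L)$. On this range, $g\sim L^2$ and $g$ increases in $\zeta^1$. The LQR step $h_{i+1}=bh_i$ satisfies (17) whenever

$$\psi(\tilde\zeta_i)\le\tfrac\Lambda2\big(g(\tilde\zeta_i)-h_i\big),\tag{18}$$

because the right side of (17) is then at most $-b(g(\tilde\zeta_i)-h_i)\le bh_i$.

For large $L$, condition (18) holds if the gap $g(\tilde\zeta_i)-h_i$ is bounded below by a positive constant. This proves $K\mathcal Z_F\subseteq\mathcal V$. The inclusions $A_K\mathcal Z_F\subseteq\mathcal Z_F\subseteq\mathcal Z$ are immediate.

**Lemma 8.** Let $z_0=(\zeta_0,h_0)\in\mathcal Z$ with $\zeta_0=t_i\iota+O(1)$ for some $i\le m$, and $h_0=O(L^2)$. Put

$$V_0(\zeta_0)=\tfrac{a^4}{1+a^2}(\zeta_0^1-L)^2,\qquad H(z_0)=\max\big\{bh_0,\ \psi(\zeta_0)-\Lambda(g(\zeta_0)-h_0)\big\}.$$

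Then, uniformly as $L\to\infty$, the point $z_0$ is feasible, and its optimal value and plan satisfy

$$0\le V(z_0)-V_0(\zeta_0)=O(L^{-18}),\qquad z_1=\big(F(\zeta_0),H(z_0)\big)+o(1).$$

*Proof.* First minimize the $\zeta$-part of (16) subject only to $\zeta_2^1\le a^2L$. In the variables $\zeta_1-a\zeta_0$ and $\zeta_2-a\zeta_1$, this is the projection of the origin onto a half-space. Since $\zeta_0^1>L$, the value is $V_0(\zeta_0)$, attained at

$$\zeta_1=F(\zeta_0),\qquad\zeta_2=a\zeta_1-a(\zeta_1^1-aL)\iota,$$

where $\zeta_1^1>aL$. By the projection inequality, every feasible plan has $\zeta$-cost at least $V_0(\zeta_0)+\|\zeta_1-F(\zeta_0)\|^2$.

Complete this minimizer by $h_1=H(z_0)$ and $h_2=bh_1$. We check each constraint.

- *First input.* Here $\tilde\zeta_0=\zeta_0$, so (17) holds by the definition of $H$.
- *State $z_1$.* We claim $g(\zeta_1)-h_1\ge G(\rho-\rho^2)/2$. This is clear if $h_1=bh_0=o(1)$. Otherwise (18) fails at $z_0$, so $\psi(\zeta_0)>0$ and $\|\zeta_0-t_i\iota\|\le\rho^2+1/L$. Then $h_1\le g(t_{i+1}\iota)$ and $\zeta_1^1\ge t_{i+1}+\rho-\rho^2-1/L$, which gives the claim.
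- *Second input.* The vector $\zeta_2-F(\zeta_1)$ is a nonpositive multiple of $\iota$. Hence $\tilde\zeta_1-\zeta_1$ is a nonnegative multiple of $\iota$, and $g(\tilde\zeta_1)\ge g(\zeta_1)$. The preceding gap bound gives (18).
- *Terminal state.* We have $\zeta_2^1=a^2L$, the other entries of $\zeta_2$ are $O(1)$, and $h_2=o(1)$.

This candidate costs $V_0(\zeta_0)+\epsilon(H(z_0)-bh_0)^2=V_0(\zeta_0)+O(L^{-18})$, which proves the bound on $V$.

Comparing the optimal plan with the candidate gives

$$\zeta_1=F(\zeta_0)+O(L^{-9}),\qquad|h_1-bh_0|\le H(z_0)-bh_0.$$

Thus $h_1\le H(z_0)$, with equality if $H(z_0)=bh_0$. In the other case, use (17). We have $\tilde\zeta_0=\zeta_0+O(L^{-9})$, and $\psi-\Lambda g$ is $O(L^8)$-Lipschitz on the relevant range. Therefore $h_1\ge H(z_0)-O(1/L)$. □

In particular, $x(0)$ is feasible for large $L$.

**Theorem 9.** Let $n\ge2$, $a\in(0,1)$, and let $r,p'$ satisfy (14). For all sufficiently large $L$ and every tube $\mathcal R\subseteq r\mathbb B$, the instance above has $\mathbb P(\tau(m+1)=0)>0$ and

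$$\mathbb P\big(x(m+1)\in\mathcal X\mid\tau(m+1)=0\big)<p'.$$

*Proof.* Drive the instances and the reference experiment by the same disturbances. Almost surely, no meeting point $c_i$ is an endpoint of its segment or has $\|\omega_i\|=\rho^2$. Fix such a realization and let $L\to\infty$. All errors are $O(1)$, since $\|\hat e(k)\|\le\sum_{j<k}\|w(j)\|$.

*Successful steps:* We show by induction that, if steps $1,\dots,i-1$ succeed, then

$$z_1(i-1)=\bar z_i+l_i+o(1),\qquad\hat e(i)=\hat e_i+o(1).\tag{19}$$

For $i=1$, this follows from Lemma 8, because $H(\bar z_0)=g(t_1\iota)$.

Assume (19), and let step $i\le m$ succeed. In coordinates centered at $\bar z_i$, the gap $g(\zeta)-h$ converges to $G\zeta^1-h$ uniformly on bounded sets. The segment from $z_1(i-1)$ to $x(i)$ therefore leaves $\mathcal Z$ before its endpoint, at some $z^\circ=\bar z_i+c_i+o(1)$. In particular, $\xi(i)>0$.

Along this segment, $V_0$ decreases at a rate of order $L$, since $\hat e_i$ has negative first coordinate. By Lemma 8, the optimizer selects $z_0(i)=z^\circ+O(L^{-19})$. At this point, $\Lambda(g-h)=o(1)$. Also $\psi=g(t_{i+1}\iota)$ there, since $\|\omega_i\|<\rho^2$. Lemma 8 and $A_K\to\bar A$ now give (19) for $i+1$.

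On $\mathcal S$, we conclude that

$$x(m+1)=\bar z_{m+1}+l_{m+1}+\hat e_{m+1}+o(1).$$

The set $\mathcal Z$ lies in the half-space $h\le L^2+G\zeta^1$, whose boundary is within $O(1/L)$ of $\bar z_{m+1}$. If $Y>r$, then eventually $\operatorname{dist}(x(m+1),\mathcal Z)>r$. This implies both $x(m+1)\notin\mathcal X$ and $\tau(m+1)=0$.

*A failed step:* Let $i\le m$ be the first failure. The limiting segment in (19) has positive distance from $\mathcal T$. Hence, at $z_0(i)\in\mathcal Z$, either $\psi$ vanishes or the gap is bounded below by a positive constant. In both cases, (18) gives $H(z_0(i))=bh_0=o(1)$.

The next nominal initial state has $h=O(1)$, so its gap is of order $L^2$. Repeated application of Lemma 8 gives

$$x(m+1)=(t_{m+1}\iota,0)+O(1).$$

From this state, the LQR plan is feasible, by (18) and $\bar t_{m+1}<1$. Its cost is zero, so $\xi(m+1)=0$.

*Probabilities:* Fatou's lemma and its reverse form now yield

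$$\limsup_L\mathbb P\big(\tau(m+1)=0\big)\le\mathbb P(\mathcal S),$$

$$\liminf_L\mathbb P\big(\tau(m+1)=0,\ \operatorname{dist}(x(m+1),\mathcal Z)>r\big)\ge\mathbb P(\mathcal S,\ Y>r).$$

Taking the ratio and applying Lemma 7 proves the theorem. □

**Corollary 10.** For $n\ge2$ and $a,p\in(0,1)$,

$$ar_0-\sigma\sqrt{\frac{1-p}p}\ \le\ r^*(n,a,p)\ \le\ \frac{r_0}a+\sigma\sqrt{2\ln\frac1{1-p}}.\tag{20}$$

Thus, for fixed $n,p$ and $a\to1$,

$$r^*(n,a,p)=\exp(-1/2)\frac{\sqrt{n-1}}{1-a}+O\big((1-a)^{-1/2}\big).$$

With either tube in (2), or any fixed multiple of it, there are instances and times for which $\mathbb P(x(k)\in\mathcal X\mid\tau(k)=0)=O(1-a)$.

*Proof.* The upper bound is Cor. 6. For $r\ge0$ below the lower bound, (14) holds with $p'=p$. Since $x(0)$ is deterministic, Thm. 9 then contradicts (4).

For the last claim, these tubes lie in $r\mathbb B$ with $r=O(\sigma)$. The fraction in (14) is then $O(1-a)$. □

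## 6. SCALAR EXAMPLES

Three examples with $n=1$, $B=1$, $N=1$, $\mathcal U=\mathbb R$, and $\mathcal R=[-r,r]$ show the roles of the dimension, the interpolation, and the disturbance law.

*One state:* Here the offset in (13) vanishes, and the remaining term is asymptotically sharp. Since $c_p^2=\chi_2^2(p)$, conditioning on the last reset costs one additional degree of freedom in (2). The Rayleigh limit below is classical for the killed Ornstein–Uhlenbeck process (see Lladser and San Martín, 2000). We prove the discrete version that we need.

**Proposition 11.** For fixed $p$, we have $r^*(1,a,p)/\sigma\to c_p$ as $a\to1$.

*Proof.* Corollary 6 gives $r^*\le c_p\sigma$. For the converse, take $A=1$, $A_K=a$, $\mathcal Z=\mathcal Z_F=(-\infty,0]$, and $x(0)=0$. The optimal cost is always zero, so $u=Kx$. Moreover, $\tau(k)=0$ exactly when $x(1),\dots,x(k)>0$.

Let $\varphi$ be the standard Gaussian measure. The transition operator of $x/\sigma$ is self-adjoint on $L^2(\varphi)$, with eigenvalue $a^j$ on the $j$th Hermite polynomial. Its compression to $(0,\infty)$ is compact, positive semidefinite, and has a positive kernel. By Jentzsch's theorem, its top eigenvalue is simple, with a positive unit eigenfunction $f_a$.

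The density of $x(1)/\sigma$ relative to $\varphi$ is bounded. Hence, as $k\to\infty$, the law of $x(k)/\sigma$ given $\tau(k)=0$ converges to the normalization of $f_a\,d\varphi$.

Testing with $x_+=\max\{x,0\}$ and using Jensen's inequality shows that the top eigenvalue is at least $a$. Extend $f_a$ by zero. Its orthonormal Hermite coefficients then satisfy

$$\sum_j\hat f_a(j)^2\,\frac{1-a^j}{1-a}\le1.$$

This bounds the coefficient tails, so every sequence $a\to1$ has a subsequence along which $f_a$ converges in $L^2(\varphi)$. The limit $f$ has unit norm, vanishes on the negative axis, and satisfies $\int f'^2d\varphi=\sum_jj\hat f(j)^2\le1$.

The odd function $f(x)-f(-x)$ thus attains equality in the Gaussian Poincaré inequality, so it is linear. Hence $f\propto x_+$, and the limiting law has tail $\exp(-c^2/2)$ at $c\ge0$. For fixed $c<c_p$ and $a$ close to one, (4) therefore fails for every $r\le c\sigma$. □

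*Fallback initialization:* Suppose instead that $z_0(k)=x(k)$ whenever this is feasible, and $z_0(k)=z_1(k-1)$ otherwise. Then no radius gives (4) for all instances, even for one fixed plant.

Take $A=-1$ and $A_K=-3/4$, using the weights for $A=1$ and $A_K=3/4$. Let $\mathcal Z=[-2L,L]$, $\mathcal Z_F=[-L,L]$, and $x(0)=L$. The feasible initial states are exactly $\mathcal Z$.

There is no reset at time one exactly when $w(0)<-5L/4$ or $w(0)>7L/4$. In either case, $x(2)=-\frac34x(1)+w(1)$. If $w(0)<-5L/4$ and $w(1)>r-L/2$, then $x(2)>L+r$. Thus

$$\mathbb P\big(x(2)\notin\mathcal X\mid\tau(2)=0\big)\ge\frac{\mathbb P(w<-5L/4)\,\mathbb P(w>r-L/2)}{\mathbb P(w<-5L/4)+\mathbb P(w>7L/4)}\longrightarrow1$$

as $L\to\infty$, for every fixed $r$. Theorem 5 therefore separates interpolation from fallback, although their unconditional guarantees coincide.

*Other unimodal disturbances:* Central convex unimodality and a variance bound suffice for the unconditional guarantee. They do not suffice for (4).

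Use the same plant with scheme (3), $\mathcal Z=\mathcal Z_F=[-L,L]$, $x(0)=0$, and

$$w\sim(1-L^{-4})\,\mathcal N(0,1)+L^{-4}\,\mathcal N(0,L^4).$$

This law is central convex unimodal and has variance below two. Here $\tau(1)=0$ exactly when $|w(0)|>L$. For every fixed $r$, the conditional violation probability $\mathbb P(|w|>L+r\mid|w|>L)$ tends to one as $L\to\infty$.

## 7. CONCLUSION

For Gaussian disturbances and scheme (3), chance constraints can be conditioned on the last reset, and even on all nominal plans, by enlarging the tube. We determined the worst-case radius to leading order as $a\to1$. In one dimension, the enlargement is a constant factor. In higher dimensions, the radius grows from order $(1-a)^{-1/2}$ to order $(1-a)^{-1}$.

The lower bound uses ill-conditioned instances and rare events. It limits guarantees that are uniform over the problem data and does not describe typical operation. We have not shown that the ellipsoid from (12) is optimal for an individual system, and we have not treated penalties on $\xi$.
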